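# Recovering jumps with the $B^1_{11}$ prior: regular wavelets versus Haar wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Besov $B^1_{11}$ prior is used for edge-preserving deconvolution, although a typical function with a jump has infinite penalty. We ask whether such a function is recovered as the data become exact. For periodic convolution with square-integrable kernels, and for any Daubechies wavelet other than the Haar wavelet, we prove a stability estimate whose constant does not depend on the kernel. With a suitable parameter, every function of bounded variation is therefore recovered under every such injective convolution. For bounded noise, the worst-case error over a BV ball is optimal in the norms $B^t_{p\infty}$, up to a kernel-independent factor. The Haar wavelet behaves differently. For the indicator function of almost every interval, there is an injective convolution with a positive analytic kernel for which no parameter choice converges, even with exact data. In one dimension, both the convergence and the divergence extend to maximum *a posteriori* and conditional mean estimates from noisy samples, for an explicit range of prior parameters and discretizations.

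## 1. Introduction

We study whether sparsity-promoting Bayesian deconvolution recovers the functions it is meant for, namely functions with edges. Let $\mathbb T^d$ be the $d$-dimensional torus, and consider the measurement

$$m=Af+\epsilon,\qquad Af=K*f,\qquad K\in L^2(\mathbb T^d),\tag{1.1}$$

where $f$ has bounded variation. The unknown and the kernel are real valued. The operator $A$ is injective exactly when no Fourier coefficient $\widehat K(\xi)$ vanishes.

Kolehmainen, Lassas, Niinimäki and Siltanen [13] treat this problem with the Besov prior of [14], whose formal density is $\exp(-\alpha\|g\|_X)$. Here $\|\cdot\|_X$ is the weighted $\ell^1$ norm of wavelet coefficients associated with $B^1_{11}$. In the continuum model, the maximum *a posteriori* (MAP) estimate corresponds to minimizing

$$J_\lambda(g)=\tfrac12\|Ag-m\|_2^2+\lambda\|g\|_X.\tag{1.2}$$

For fixed data, the MAP and conditional mean (CM) estimates stabilize as the discretization is refined [13, 14], which is an advantage over the total variation prior [15]. In the experiments of [13], Daubechies 7 wavelets blurred the edges. They were therefore replaced by Haar wavelets, with the weights unchanged.

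Our question concerns a different limit: do the estimates approach $f$ when the data improve? The classical theory [1, 6] assumes that $f$ has finite penalty. For Daubechies 7 wavelets, every jump has infinite penalty. For Haar wavelets, so does every ramp, and every jump at a point that is not a dyadic rational. In particular, the test function of [13] has infinite penalty in both bases.

Such penalties are called *oversmoothing*. They have been studied in Hilbert scales [10, 18] and in Banach spaces [2, 8, 16, 17, 19]. The closest results are those of Miller and Hohage [16, 17], which cover Besov penalties and functions with jumps. The results known to us require either that $A$ is diagonal in the penalized basis, or that $\|Ag\|$ is bounded above and below by norms adapted to the penalty. The typical assumption is

$$c\|g\|_{H^{-a}}\le\|Ag\|_2\le C\|g\|_{H^{-a}}.\tag{1.3}$$

This excludes Gaussian blur and missing frequencies. It also excludes the kernel used in [13], as we will see. Without such an assumption, the usual comparison argument gives only $\|g\|_X\le C\log(1/\lambda)$ for the minimizers, and hence no compactness.

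We prove three main results.

* For *regular* wavelets, which include all Daubechies wavelets except the Haar wavelet, no assumption like (1.3) is needed. The minimizers satisfy a $B^1_{1\infty}$ bound that is uniform over all $K\in L^2$ (theorem 1). Convergence for every injective kernel and optimal error bounds follow (corollary 1).
* For Haar wavelets in one dimension, the minimizers can diverge as $\lambda\to0$, although the data are exact, $A$ is injective and $f$ is the indicator function of an interval (theorem 2).
* In one dimension, the convergence and the divergence also hold for MAP and CM estimates from $k$ noisy samples, if $\sqrt k\log^2k\le\alpha=o(k)$ and at least $\sqrt k$ wavelets are used (theorem 3).

Thus, on the circle, the Haar wavelet is the only Daubechies wavelet for which (1.2) can fail to recover a function of bounded variation from an injective convolution.

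Section 2 fixes the notation. Sections 3 and 4 treat regular and Haar wavelets, and section 5 treats the Bayesian estimates. Sections 6 and 7 contain a discussion and the conclusion. The proofs are given in appendices A–C. The letter $C$ stands for constants that need not be the same at each occurrence.

## 2. Wavelets and the Besov penalty

### *2.1. The continuum case*

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis, both bounded and compactly supported. We call the wavelet *regular* if $\psi$ has two vanishing moments and $\phi,\psi\in B^{1+\gamma}_{1\infty}(\mathbb R)$ for some $0<\gamma<1$. The last condition means that $u=\phi$ and $u=\psi$ belong to $W^{1,1}(\mathbb R)$ and satisfy

$$\|u'(\cdot-y)-u'\|_{L^1(\mathbb R)}\le C|y|^\gamma.\tag{2.1}$$

All Daubechies wavelets with at least two vanishing moments are regular; see appendix A. Throughout, the wavelet is either regular, or it is the Haar wavelet and $d=1$.

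Let $\Psi$ run through the $d$-fold tensor products of $\phi$ and $\psi$ with at least one factor $\psi$. Denote by $e_\nu$ the periodizations of

$$2^{j(d-1)}\Psi(2^jx-h),\qquad j\ge0,\quad h\in\{0,\dots,2^j-1\}^d,$$

together with the constant function $1$. Write $j(\nu)$ for the level of $e_\nu$, counting the constant at level zero. These functions form an orthogonal basis of $L^2(\mathbb T^d)$. For $g=\sum v_\nu e_\nu$, put

$$b_j(g)=\sum_{j(\nu)=j}|v_\nu|,\qquad\|g\|_X=\sum_{j\ge0}b_j(g),$$

and let $X$ be the space where this norm is finite. For $d=1$, this is the penalty in [13, (2.8)].

With $\|g\|_{\rm BV}=\|g\|_1+|Dg|(\mathbb T^d)$, we have

$$\|e_\nu\|_1\le C2^{-j(\nu)},\qquad\|g\|_{\rm BV}\le C\|g\|_X,\qquad b_j(g)\le C\|g\|_{\rm BV}.\tag{2.2}$$

The first two bounds follow by scaling. For the third, integrate by parts in

$$v_\nu=2^j\int_{\mathbb R^d}g(x)\Psi(2^jx-h)\,\mathrm dx\tag{2.3}$$

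using the compactly supported primitive of $\psi$, and sum over $h$.

By (2.2), closed balls of $X$ are compact in $L^1$. Since $\|Ag\|_2\le\|K\|_2\|g\|_1$, the functional $J_\lambda$ has a minimizer. For $\theta\ge0$, we call $g\in X$ a *$\theta$-minimizer* if

$$J_\lambda(g)\le\min J_\lambda+\lambda\theta.$$

If $f\in{\rm BV}$ and $f_N$ consists of its levels $j<N$, then (2.2) gives $\|f_N\|_X\le CN$ and $\|f-f_N\|_1\le C2^{-N}$. Hence, for exact data and $\lambda\le1/2$,

$$\min J_\lambda\le C\lambda\log(1/\lambda),\tag{2.4}$$

with $C$ depending on $f$ and $K$.

Fix a smooth, radially non-increasing function $\chi$ with $\chi=1$ for $|\xi|\le1$ and $\chi=0$ for $|\xi|\ge2$. Let $\Delta_j$ be the Fourier multiplier with symbol $\kappa_j$, where $\kappa_0=\chi$ and $\kappa_j=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$ for $j\ge1$. Then $\kappa_j\ge0$ and $\sum_j\kappa_j=1$. Set

$$\|g\|_{B^t_{p\infty}}=\sup_j2^{jt}\|\Delta_jg\|_p,\qquad\|g\|_*=\|g\|_{B^1_{1\infty}}.$$

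We will use the standard embedding and Bernstein inequalities

$$\|g\|_*\le C\|g\|_{\rm BV},\qquad\|\Delta_jg\|_{\rm BV}\le C\|g\|_*,\qquad\|\Delta_jg\|_p\le C2^{-j(1-d+d/p)}\|g\|_*.\tag{2.5}$$

The last bound is summable in $j$ when $1\le p<p_d$, where $p_d=d/(d-1)$ and $p_1=\infty$.

### *2.2. Discretization*

Let $d=1$ and $n=2^N$ with $N\ge1$. Let $T_n$ be the projection onto the levels $j<N$, and put $V(n)=T_nX$. Suppose that we observe

$$m_i=(Af)(x_i)+\epsilon_i,\qquad x_i=i/k,\quad0\le i<k,\tag{2.6}$$

with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. The posterior density on $V(n)$ is proportional to

$$\exp\Big(-\frac1{2\sigma^2}\sum_i\big((Ag)(x_i)-m_i\big)^2-\alpha\|g\|_X\Big).\tag{2.7}$$

A MAP estimate is any maximizer of this density, and the CM estimate is its mean.

## 3. Deconvolution using regular wavelets

### *3.1. Stability, convergence and optimality*

**Theorem 1.** *Let the wavelet be regular. There is a constant $C$, depending only on the wavelet, $d$ and $\chi$, with the following property. Let $K\in L^2$, $f\in B^1_{1\infty}$, $\|m-Af\|_2\le\delta$ and $\lambda>0$. Then every $\theta$-minimizer $g$ of $J_\lambda$ satisfies*

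$$\|g\|_*+\frac1\lambda\sup_j\|A\Delta_j(g-f)\|_2^2\le C\Big(\|f\|_*+\frac{\delta^2}\lambda+\theta\Big).\tag{3.1}$$

Injectivity is not assumed, so any set of frequencies may be missing from the data.

For a norm $Y$, define the modulus of continuity

$$\omega_Y(\delta,R)=\sup\{\|u\|_Y:\ \|u\|_{\rm BV}\le R,\ \|Au\|_2\le\delta\}.$$

This is the classical lower bound for the worst-case error of any reconstruction method on the BV ball of radius $R$ [7]. Indeed, both $u$ and $-u$ are compatible with the data $m=0$.

**Corollary 1.** *In the setting of theorem 1, let $\|f\|_{\rm BV}\le R$.*

(i) *Suppose that $\lambda\to0$ while $\delta^2/\lambda$ and $\theta$ stay bounded, and let $1\le p<p_d$. Then the $\theta$-minimizers are precompact in $L^p$, and every limit $g$ satisfies $Ag=Af$. If $A$ is injective, they converge to $f$ in $L^p$.*

(ii) *Let $\delta>0$, $\lambda=\delta^2/R$ and $\theta\le R$. For $Y=B^t_{p\infty}$ with $t\in\mathbb R$ and $1\le p\le\infty$,*

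$$\|g-f\|_Y\le C\,\omega_Y(\delta,R).$$

*For $1\le p<p_d$ and $\omega=\omega_{L^p}(\delta,R)$, we have $\|g-f\|_p\le C\omega\log(2+R/\omega)$. The constants do not depend on $K$, $f$, $\delta$ or $R$.*

### *3.2. Two examples*

Let $d=1$, $\delta\le R$ and $\lambda=\delta^2/R$. By (2.5) and (3.1), the minimizers satisfy

$$\|g-f\|_2\le C\sum_j\min\Big\{\delta\max_{|\xi|\le2^{j+1}}|\widehat K(\xi)|^{-1},\ 2^{-j/2}R\Big\}.\tag{3.2}$$

The kernel of [13] is a multiple of $(a^2-x^2)^2$ on $|x|<a$, with $a=1/25$ and integral one. For $y=2\pi a\xi\ne0$,

$$\widehat K(\xi)=15y^{-5}\big((3-y^2)\sin y-3y\cos y\big).$$

This never vanishes, because $y$ is transcendental while $\sin y$ and $\cos y$ are algebraic. Its size is of order $|\xi|^{-4}$ when $25$ divides $\xi$, and of order $|\xi|^{-3}$ otherwise. Thus (1.3) fails for every exponent. Nevertheless, (3.2) gives

$$\|g-f\|_2\le CR^{8/9}\delta^{1/9}.$$

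For the Gaussian blur $\widehat K(\xi)=\mathrm e^{-\xi^2}$, it gives $\|g-f\|_2\le CR\,(\log(2+R/\delta))^{-1/4}$.

Both rates are optimal. Let $w$ be the periodic sawtooth function and $u(x)=cR(\Delta_jw)(25x)$, with $c$ small. Then $\|u\|_{\rm BV}\le R$ and $\|u\|_2\asymp2^{-j/2}R$. The condition $\|Au\|_2\le\delta$ can be met with $2^j\asymp(R/\delta)^{2/9}$ in the first example, and with $2^j\asymp(\log(2+R/\delta))^{1/2}$ in the second.

### *3.3. Other forward operators*

Convergence persists for nonlinear operators that satisfy (1.3) with the Sobolev norm replaced by an arbitrary injective convolution. The parameter is chosen by a rule of Hanke–Raus type [9, 12].

**Proposition 1.** *Let the wavelet be regular, let $f\in{\rm BV}$, and let $A$ be an injective convolution as in (1.1). Let $F$ be a continuous map from $L^1$ to a normed space such that, for some $c\ge1$,*

$$c^{-1}\|A(g-f)\|_2\le\|F(g)-F(f)\|\le c\|A(g-f)\|_2,\qquad g\in X.$$

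*Suppose that $\|m-F(f)\|\le\delta$, where $0<\delta\le1/2$, and put $N=\lfloor\log_2(1/\delta)\rfloor$. Let $g_r$ minimize $\frac12\|F(g)-m\|^2+2^{-r}\|g\|_X$. Choose $r\in\{N+1,\dots,2N\}$ to minimize $2^r\|F(g_r)-m\|^2$. Then $g_r\to f$ in $L^p$ as $\delta\to0$, for $1\le p<p_d$.*

Injectivity alone does not suffice for corollary 1(i).

**Proposition 2.** *Let $d=1$ and $f\in L^2\setminus X$. There are an injective compact operator $A$ on $L^2(\mathbb T)$ and a sequence $\lambda_i\to0$ along which the $L^1$ norms of the minimizers of (1.2), with $m=Af$, tend to infinity.*

## 4. Deconvolution using Haar wavelets

For Haar wavelets, the derivative of every $g\in X$ is a measure carried by the dyadic rationals. At carefully selected frequencies, two jumps at irrational positions look exactly like a large dyadic staircase. The penalty then prefers the staircase.

**Theorem 2.** *Let $d=1$ and use Haar wavelets. Let $f$ be the indicator function of $[t_1,t_2]\subset(0,1)$, where $1,t_1,t_2$ are linearly independent over $\mathbb Q$. There is a real-analytic kernel $K$, with $\widehat K$ nowhere zero, such that for $m=Af$ and every fixed $\theta\ge0$,*

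$$\lim_{\lambda\to0}\ \inf\{\|g\|_1:\ g\text{ is a }\theta\text{-minimizer of }J_\lambda\}=\infty.\tag{4.1}$$

*The kernel can be chosen arbitrarily close, in the uniform norm, to any given continuous kernel. If the given kernel is even and non-negative with integral one, then $K$ can be taken even and positive with integral one.*

When $\lambda$ is bounded away from zero, the minimizers lie in a closed ball of $X$. This ball is compact in $L^1$ and does not contain $f$. Together with (4.1), this shows that the minimizers for all $\lambda>0$ stay at a positive $L^1$ distance from $f$. No parameter choice, including the sparsity-based rule of [13], can therefore give convergence for these data.

The failure requires exponentially small Fourier coefficients.

**Proposition 3.** *Let $d=1$, use Haar wavelets, and let $f\in{\rm BV}$ and $m=Af$. Suppose that for every $\varepsilon>0$ there is $c_\varepsilon>0$ with $|\widehat K(\xi)|\ge c_\varepsilon\mathrm e^{-\varepsilon|\xi|}$ for all $\xi$. Then, for fixed $\theta$, the $\theta$-minimizers converge to $f$ in $L^1$ as $\lambda\to0$.*

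## 5. Bayesian estimates from sampled data

We now fix $f$, $K$ and $\sigma>0$ in (2.6), and let the number of samples grow.

**Theorem 3.** *Let $d=1$, $f\in{\rm BV}$ and $K\in L^2$. In (2.7), choose $n=n_k$ and $\alpha=\alpha_k$ so that*

$$n_k\ge\sqrt k,\qquad\alpha_k\ge\sqrt k\log^2k,\qquad\alpha_k/k\to0.\tag{5.1}$$

*The following statements hold almost surely as $k\to\infty$.*

(i) *If the wavelet is regular and $A$ is injective, the MAP and CM estimates converge to $f$ in $L^2$.*

(ii) *For Haar wavelets, with $f$ and $K$ as in theorem 2, the $L^1$ norms of the MAP and CM estimates tend to infinity.*

Condition (5.1) does not involve the kernel, and it places no upper bound on $n_k$.

## 6. Discussion

The usual analysis of oversmoothing compares the minimizer with a smooth approximation of $f$. Our proof of theorem 1 keeps the minimizer and moves it towards $f$ mainly near one frequency band. For exact data, this cannot increase the residual, whatever the kernel. Regularity of the wavelet keeps the effect on the penalty near the corresponding level. For Haar wavelets this localization is lost, since every non-constant band-limited function has infinite penalty.

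Theorem 2 does not conflict with the computations in [13], whose kernel satisfies proposition 3. It shows that the convergence can be destroyed by an arbitrarily small change of that kernel. Our kernels are specially constructed, and we do not claim that they occur in practice.

The positive results have limitations as well. The optimality in corollary 1 concerns bounded noise with known $\delta$ and $R$, and we do not know whether the logarithm in the $L^p$ bound is ever needed. Theorem 3 gives consistency but no optimal statistical rate. We also do not know whether the sparsity-based parameter choice converges for regular wavelets.

## 7. Conclusion

In periodic deconvolution with regular wavelets, the infinite $B^1_{11}$ penalty of a jump does not prevent its recovery: injectivity of the $L^2$ kernel is enough. With Haar wavelets it is not, and both the MAP and the CM estimate can diverge for a single interval.

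## Appendix A. Stability and convergence

### *A.1. Regularity of the Daubechies wavelets*

With three or more vanishing moments, $\phi$ and $\psi$ have Hölder continuous first derivatives [5, chapter 7], which implies (2.1). With two vanishing moments, the refinement equation in angular frequency is

$$\widehat\phi(2\zeta)=\Big(\frac{1+\mathrm e^{-\mathrm i\zeta}}2\Big)^2\mathcal L(\zeta)\widehat\phi(\zeta),\qquad\mathcal L(\zeta)=\frac{1+\sqrt3}2+\frac{1-\sqrt3}2\mathrm e^{-\mathrm i\zeta}.$$

Iteration gives

$$(1-\mathrm e^{-\mathrm i2^{-j}\zeta})^2\widehat\phi(\zeta)=4^{-j}(1-\mathrm e^{-\mathrm i\zeta})^2\,\widehat\phi(2^{-j}\zeta)\prod_{r=1}^j\mathcal L(2^{-r}\zeta).$$

The coefficients of $\mathcal L$ have absolute sum $\sqrt3$. Hence the second difference of $\phi$ with step $2^{-j}$ has $L^1$ norm at most $C(\sqrt3/4)^j$. The first factor on the left does not vanish for $2^{j-1}\le|\zeta|\le2^{j+1}$, so the Littlewood–Paley pieces of $\phi$ obey the same bound. Thus $\phi$, and with it $\psi$, belongs to $B^{1+\gamma}_{1\infty}$ with $\gamma=1-\log_2\sqrt3>0$.

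### *A.2. Proof of theorem 1*

We first record a standard almost-orthogonality estimate.

**Lemma 1.** *For a regular wavelet and $u\in L^1$,*

$$\|\Delta_iu\|_X\le C2^i\|\Delta_iu\|_1,\qquad2^i\|\Delta_ie_\nu\|_1\le C2^{-\gamma|i-j(\nu)|}.$$

**Proof.** Formula (2.3) gives $b_j(w)\le C2^j\|w\|_1$. Two integrations by parts give $b_j(w)\le C2^{-j}\|\nabla^2w\|_1$ for $j\ge1$. Take $w=\Delta_iu$, so that $\|\nabla^2w\|_1\le C4^i\|w\|_1$. Summing the first bound over $j\le i$ and the second over $j>i$ proves the first claim.

Put $j=j(\nu)$. For $i\le j$, the second claim follows from (2.2). For $i>j$, the operator $\Delta_i$ is convolution over $\mathbb R^d$ with $2^{id}h(2^i\cdot)$, where $h$ is a fixed Schwartz function whose moments all vanish. By (2.1) and scaling,

$$\|e_\nu(\cdot-y)-e_\nu+y\cdot\nabla e_\nu\|_1\le C|y|(2^j|y|)^\gamma.$$

Integration against $2^{id}|h(2^iy)|$ completes the proof. ∎

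Choose $C_1$ with $\|\Delta_ie_\nu\|_X\le C_12^{-\gamma|i-j(\nu)|}$. By dominated convergence, there is $0<\eta<\gamma$ such that

$$C_1\sum_{r\in\mathbb Z}(2^{\eta|r|}-1)2^{-\gamma|r|}\le\tfrac12.\tag{A.1}$$

Fix a level $l$, and define

$$\rho_i=2^{-\eta|i-l|},\qquad M=\sum_{i\ge0}\rho_i\Delta_i,\qquad\tilde g=(I-M)g+Mf.$$

Slowly varying weights of this kind appear in Tao's frequency envelopes [20]. Absorbing a small commutator to pass slightly beyond the natural space of a variational problem is in the spirit of Iwaniec and Sbordone [11].

*The penalty.* For $j=j(\nu)$ we have

$$(I-M)e_\nu=(1-\rho_j)e_\nu-\sum_i(\rho_i-\rho_j)\Delta_ie_\nu,\qquad|\rho_i-\rho_j|\le\rho_j(2^{\eta|i-j|}-1).$$

By (A.1), $\|(I-M)e_\nu\|_X\le1-\rho_j/2$. Lemma 1 also gives $\|Mf\|_X\le C\|f\|_*\sum_i\rho_i\le C\|f\|_*$. Hence, for every $g\in X$,

$$\|\tilde g\|_X\le\|g\|_X-\frac12\sum_j\rho_jb_j(g)+C\|f\|_*.$$

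By lemma 1 and $\eta<\gamma$, we have $2^l\|\Delta_lg\|_1\le C\sum_j\rho_jb_j(g)$. Therefore

$$\|\tilde g\|_X\le\|g\|_X-c\,2^l\|\Delta_lg\|_1+C\|f\|_*,\tag{A.2}$$

with $c>0$ and $C$ independent of $l$.

*The residual.* Since $A$ and $M$ commute,

$$A\tilde g-m=(I-M)(Ag-m)+M(Af-m).$$

The symbol $\mu$ of $M$ satisfies $\kappa_l^2\le\mu\le1$. We apply $|(1-\mu)a+\mu b|^2\le(1-\mu)|a|^2+\mu|b|^2$ at each frequency and obtain

$$\|A\tilde g-m\|_2^2\le\|Ag-m\|_2^2-\|\Delta_l(Ag-m)\|_2^2+\delta^2.\tag{A.3}$$

Inserting (A.2) and (A.3) into $J_\lambda(g)\le J_\lambda(\tilde g)+\lambda\theta$ gives

$$c\lambda2^l\|\Delta_lg\|_1+\tfrac12\|\Delta_l(Ag-m)\|_2^2\le C\lambda\|f\|_*+\tfrac12\delta^2+\lambda\theta.$$

Finally, $\|A\Delta_l(g-f)\|_2\le\|\Delta_l(Ag-m)\|_2+\delta$. Taking suprema over $l$ proves (3.1). ∎

### *A.3. Proof of corollary 1*

In (i), theorem 1 bounds $\|g\|_*$, and the last inequality in (2.5) gives precompactness in $L^p$. Also, $A\Delta_j(g-f)\to0$ for every $j$. Hence every limit solves $Ag=Af$.

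In (ii), put $u_j=\Delta_j(g-f)$. By (2.5) and (3.1), $\|u_j\|_{\rm BV}\le CR$ and $\|Au_j\|_2\le C\delta$. Thus $\|u_j\|_Y\le C\omega_Y(\delta,R)$ for every norm $Y$. Since $u_j=\sum_{|i-j|\le1}\Delta_iu_j$, we have $2^{jt}\|u_j\|_p\le C\|u_j\|_{B^t_{p\infty}}$, which proves the first bound. The second follows by summing

$$\|u_j\|_p\le C\min\{\omega,\ 2^{-j(1-d+d/p)}R\}.\qquad∎$$

### *A.4. Proof of proposition 1*

Put $s_r=2^r\|F(g_r)-m\|^2$ and $U_r=s_r/2+\|g_r\|_X$. Using $g_r$ as a competitor for $g_{r-1}$ gives $s_r\le4(U_r-U_{r-1})$. Using the truncation $f_N$ as a competitor for $g_{2N}$ gives $U_{2N}\le CN$. Summation over $N<r\le2N$ shows that the selected index has $s_r\le C$. Since $\delta^2\le2^{-r}\le\delta$,

$$\|A(g_r-f)\|_2^2\le C2^{-r}\to0.$$

Form $\tilde g$ from $g=g_r$ as in section A.2. Then $\|A(\tilde g-f)\|_2\le\|A(g_r-f)\|_2$, so $\|F(\tilde g)-m\|^2\le C2^{-r}$. Minimality gives $\|g_r\|_X\le\|\tilde g\|_X+C$. By (A.2), applied for every $l$, we get $\|g_r\|_*\le C$. We conclude as in corollary 1(i). ∎

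### *A.5. Proof of proposition 2*

For an integer $B\ge1$, let $O_B$ be the set of compact operators for which there is $\lambda<1/B$ such that all minimizers have $\|g\|_1>B$. Closed balls of $X$ are compact in $L^2(\mathbb T)$. Hence, for fixed $\lambda$, minimizers for a norm-convergent sequence of operators have a subsequence converging to a minimizer for the limit operator. It follows that $O_B$ is open.

To prove density, let $A$ have finite rank. Since $X$ is dense and infinite dimensional, there is $g_0\in X$ with $Ag_0=Af$ and $\|g_0\|_1>B$. Let $S$ be a small compact operator whose null space is $\mathbb R(g_0-f)$ and whose range is orthogonal to that of $A$. As $f\notin X$, the only solution in $X$ of $(A+S)g=(A+S)f$ is $g_0$. The minimizers for $A+S$ satisfy $J_\lambda(g)\le\lambda\|g_0\|_X$, so they converge to $g_0$ in $L^2$ as $\lambda\to0$. Thus $A+S\in O_B$.

Injectivity is equivalent to the countably many conditions $\operatorname{dist}(e_\nu,\operatorname{Ran}A^*)<1/B$. Each is open, and each can be achieved by a small rank-one perturbation of a finite-rank operator. Baire's theorem completes the proof. ∎

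## Appendix B. Divergence for Haar wavelets

The non-constant $e_\nu$ are now the functions $h_I$, equal to $1$ and $-1$ on the two halves of a dyadic interval $I$. The space $V(n)$ consists of the step functions on the grid of spacing $1/n$. Write

$$g^\sharp(\xi)=2\pi\mathrm i\xi\,\widehat g(\xi)$$

for the Fourier coefficients of $Dg$. Below, $n$ and $q$ are powers of two, and a sequence $y$ is called Hermitian if $y(-\xi)=\overline{y(\xi)}$. We use four elementary facts.

**(H1)** We have $|g^\sharp|\le4\|g\|_X$. By discrete Fourier inversion, $g\mapsto g^\sharp$ maps the mean-zero elements of $V(n)$ bijectively onto the $n$-periodic Hermitian sequences vanishing at $0$. In particular, $\widehat g=0$ on $n\mathbb Z\setminus\{0\}$ for $g\in V(n)$.

**(H2)** There is an increasing function $C(L)\ge1$ with the following property. If $q\ge4L$, every Hermitian array $y$ on $[-L,L]$ agrees there with $\widehat c$ for some $c\in V(q)$ with $\|c\|_X\le C(L)\max|y|$. This follows from (H1) with the least $n>2L$, after adding a constant.

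**(H3)** If $T_qg=0$, then $|\widehat g(\xi)|\le2|\xi|q^{-2}\|g\|_X$. Indeed, $|\widehat{h_I}(\xi)|\le\frac\pi2|\xi||I|^2$.

**(H4)** Let $P_q$ be the average of the translations by multiples of $1/q$. It keeps the Fourier coefficients on $q\mathbb Z$ and removes the others. It is a contraction on $X$, because it maps each element of $V(q)$ to its mean, and the translations permute the finer Haar functions.

### *B.1. A staircase that imitates the interval*

**Lemma 2.** *Let $f$ be as in theorem 2. For every sufficiently large $q$, there are a $1/q$-periodic dyadic step function $w$ of mean zero, a non-empty finite symmetric set $\Gamma\subset q\mathbb Z\setminus\{0\}$ and a number $0<\tau\le1$ such that:*

(a) *$\widehat w=\widehat f$ on $\Gamma$, and $\|w\|_X\le q^{15/8}$;*

(b) *if $\|y\|_X\le\|w\|_X+q$ and $|\widehat y-\widehat f|\le\tau$ on $\Gamma$, then $|\widehat y(q)|\ge q^{1/4}/(2\pi)$.*

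**Proof.** Put $R=q^{5/4}$, $\ell=\lceil R^{1/4}\rceil$, $s=\lceil R^3\rceil$ and $Z=\{-1,1\}+2^\ell\mathbb Z$.

*Step 1: a cosine with few steps.* Draw $s$ independent uniform points from the grid of spacing $2^{-\ell}$, and let $\varrho$ be their empirical probability measure. Put $\varepsilon=1/(44R)$. By Hoeffding's inequality, the bound

$$|\widehat\varrho(\xi)|\le\varepsilon\qquad\text{for all }\xi\notin2^\ell\mathbb Z$$

fails with probability at most $4\cdot2^\ell\mathrm e^{-s\varepsilon^2/4}$, which is less than one for large $R$. Fix a sample for which it holds. Let $G_0\in V(2^\ell)$ have mean zero and derivative

$$DG_0=22R\big(\cos(2\pi x)\,\varrho-\operatorname{Re}\widehat\varrho(1)\,\delta_0\big).$$

Then $G_0^\sharp(\xi)=11R\big(\widehat\varrho(\xi-1)+\widehat\varrho(\xi+1)-2\operatorname{Re}\widehat\varrho(1)\big)$, so

$$|G_0^\sharp|\le1\ \text{ outside }Z,\qquad|G_0^\sharp(1)|\ge10R.\tag{B.1}$$

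The coefficient of $h_I$ in $G_0$ is minus the integral, against $DG_0$, of the tent of height $1/2$ on $I$. Hence $G_0$ has at most $s$ nonzero coefficients on each level, and $\|G_0\|_X\le22R\ell$.

*Step 2: a null space inequality.* We claim that

$$\|G_0+z\|_X\ge\|G_0\|_X+\tfrac12\|z\|_X\qquad\text{if }z\in X\text{ and }z^\sharp=0\text{ outside }Z.\tag{B.2}$$

As in compressed sensing [3], it suffices to show that the indices where $G_0$ has a nonzero coefficient carry at most a quarter of $\|z\|_X$.

The projection $T_{2^\ell}$ commutes with translation by $2^{-\ell}$. Therefore $z_1=T_{2^\ell}(z-\widehat z(0))$ has spectrum in $Z$. By (H1), the elements of $V(2^\ell)$ with spectrum in $Z$ form a space of real dimension two. This space contains the projections of the functions $B\cos(2\pi x-\varphi)$. If $I$ has length $h=2^{-j}$ and centre $x_I$, the coefficient of $h_I$ in such a function is

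$$Ba_j\sin(2\pi x_I-\varphi),\qquad a_j=\frac{1-\cos\pi h}{\pi h}\in\Big[\frac2\pi2^{-j},\ \frac\pi22^{-j}\Big].$$

These projections are nonzero for $B\ne0$. They therefore fill the space, and $z_1$ is one of them.

For $j\ge2$ we have $\sum_I\sin^2(2\pi x_I-\varphi)=2^{j-1}$. Consequently, $\|z\|_X\ge\|z_1\|_X\ge|B|(\ell-2)/\pi$. The indices used by $G_0$ carry at most

$$\frac\pi2|B|\sum_{j\ge0}\min\{1,s2^{-j}\}\le\frac\pi2|B|(\log_2s+3).$$

Since $\log s=o(\ell)$, inequality (B.2) holds for large $R$.

*Step 3: exact agreement with the data.* Enumerate as $\mathcal C_1,\mathcal C_2,\dots$ all residue classes modulo powers of two that are disjoint from $Z$. We construct nonzero integers $\xi_r\in\mathcal C_r$ and mean-zero dyadic step functions $G_r$ with

$$\|G_r-G_{r-1}\|_X\le2^{-r-3},\qquad G_r^\sharp(\xi)=f^\sharp(q\xi)\quad\text{for }\xi\in\Lambda_r:=\{\pm\xi_1,\dots,\pm\xi_r\}.\tag{B.3}$$

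Given $G_{r-1}$, choose a residue class $\mathcal C\subset\mathcal C_r$ modulo a large $n$, so that $G_{r-1}\in V(n)$ and $\mathcal C$ is disjoint from $-\mathcal C$ and from $\Lambda_{r-1}$. On $\mathcal C$, the sequence $G_{r-1}^\sharp$ is constant, with modulus at most $3/2$ by (B.1) and (H1). By Kronecker's theorem, the numbers

$$f^\sharp(q\xi)=\mathrm e^{-2\pi\mathrm iq\xi t_1}-\mathrm e^{-2\pi\mathrm iq\xi t_2},\qquad\xi\in\mathcal C,$$

are dense in the disc of radius $2$. We may thus choose $\xi_r\in\mathcal C$ so that $a=f^\sharp(q\xi_r)-G_{r-1}^\sharp(\xi_r)$ is as small as we wish. Using (H1), define the mean-zero function $G_r-G_{r-1}\in V(n)$ by

$$(G_r-G_{r-1})^\sharp=a1_{\mathcal C}+\bar a1_{-\mathcal C}.$$

For small $a$, this gives (B.3). Let $G_\infty=\lim G_r$ in $X$. All the $G_r$ and $G_\infty$ are within $1/8$ of $G_0$.

*Step 4: finitely many frequencies suffice.* We claim that for some $r$,

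$$\|H\|_X\le\|G_r\|_X+R\ \text{ and }\ |H^\sharp-G_r^\sharp|\le1/r\text{ on }\Lambda_r\quad\Longrightarrow\quad|H^\sharp(1)|\ge R.\tag{B.4}$$

Otherwise, choose a counterexample $H_r$ for every $r$. A subsequence converges in $L^1$ to some $H$ with

$$\|H\|_X\le\|G_0\|_X+R+\tfrac18,\qquad|H^\sharp(1)|\le R.$$

For $z=H-G_\infty$, we have $z^\sharp(\xi_r)=0$ for every $r$. If $\xi\notin Z$ and $n\ge2^\ell$, the class $\xi+n\mathbb Z$ contains some $\xi_r$. Hence (H1) gives $|z^\sharp(\xi)|\le8\|z-T_nz\|_X$, which tends to zero as $n\to\infty$. Thus (B.2) applies to $z$.

Since $\|G_0+z\|_X\le\|H\|_X+1/8$, we get $\|z\|_X\le2R+1/2$. Therefore

$$10R\le|G_0^\sharp(1)|\le|H^\sharp(1)|+4\|z\|_X+\tfrac12\le9R+\tfrac52,$$

which is impossible for large $R$.

*Step 5: rescaling.* With $r$ as in (B.4), put

$$w(x)=q^{-1}G_r(qx),\qquad\Gamma=q\Lambda_r,\qquad\tau=(2\pi r\max\Gamma)^{-1}.$$

The map $H\mapsto q^{-1}H(q\,\cdot)$ preserves the $X$ norm of mean-zero functions, and $w^\sharp(q\xi)=G_r^\sharp(\xi)$. Since $22R\ell+1\le R^{3/2}$ for large $R$, statement (a) follows.

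For $y$ as in (b), write $P_qy-\widehat y(0)=q^{-1}H(q\,\cdot)$. Then $\|H\|_X\le\|y\|_X$ by (H4), and $H^\sharp(\xi)=y^\sharp(q\xi)$. Now (B.4) gives $2\pi q|\widehat y(q)|\ge R$. ∎

### *B.2. Proof of theorem 2*

We arrange the kernel so that, as $\lambda$ decreases, each staircase is enforced before the data rule out the previous one.

*The frequency sets.* Approximate the given kernel by a real trigonometric polynomial $K_0$ of degree $L_1\ge1$ whose coefficients on $S_0=[-L_1,L_1]$ are all nonzero. A small perturbation of a Fejér mean will do. In the last case of the theorem, we take $K_0$ even and positive with integral one.

Set $\tau_0=1$. For $i=1,2,\dots$, choose $q_i\ge4L_i$ so large that lemma 2 applies, that $w_{i-1}\in V(q_i)$ if $i>1$, and that

$$8C(L_i)L_iq_i^{-1/8}\le\tau_{i-1}/2.\tag{B.5}$$

Let $w_i$, $\Gamma_i$ and $\tau_i$ be given by lemma 2, and put $L_{i+1}=\max\Gamma_i\ge q_i$. Define

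$$S_i=[-L_i,L_i]\cup\Gamma_i\cup\Gamma_{i+1},\qquad B_i=4q_{i+1}^{15/8}.$$

The sets $S_i$ increase to $\mathbb Z$.

*The kernel.* Choose positive numbers in the order $\varepsilon_1,\lambda_2,\varepsilon_2,\lambda_3,\dots$, with both sequences decreasing to zero, so that for $i\ge2$

$$8B_i\lambda_i\le\varepsilon_{i-1}^2\tau_i^2,\qquad\varepsilon_i^2(3B_{i-1}+1)^2\le2\lambda_i.\tag{B.6}$$

Let $\widehat K=\widehat K_0$ on $S_0$ and $\widehat K=\varepsilon_i$ on $S_i\setminus S_{i-1}$. We can also make $\sum_i\varepsilon_i\sum_{\xi\in S_i}\mathrm e^{|\xi|}$ arbitrarily small. Then $K$ is analytic and as close to $K_0$ as we wish, and only (4.1) remains to be proved.

*A first bound.* Let $i\ge2$ satisfy $q_i\ge\theta+2$. Let $\lambda_{i+1}\le\lambda\le\lambda_i$, and let $g$ be a $\theta$-minimizer. Since $\|y-f\|_2\le\|y\|_X+1$, condition (B.6) gives

$$\frac1{2\lambda}\sum_{\xi\notin S_i}|\widehat K(\xi)|^2|\widehat y(\xi)-\widehat f(\xi)|^2\le1\qquad\text{whenever }\|y\|_X\le3B_i.\tag{B.7}$$

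By (H2) and (B.5), there is $c\in V(q_{i+1})$ with $\widehat c=\widehat f$ on $[-L_{i+1},L_{i+1}]$ and $\|c\|_X\le q_{i+1}$. By (H1), the Fourier coefficients of $c+w_{i+1}$ agree with those of $f$ on all of $S_i$. Comparison with this function yields

$$J_\lambda(g)/\lambda\le q_{i+1}+q_{i+1}^{15/8}+1+\theta\le B_i.$$

On $\Gamma_i\subset S_{i-1}\setminus S_0$ we have $\widehat K\ge\varepsilon_{i-1}$. Thus, by (B.6),

$$\|g\|_X\le B_i,\qquad|\widehat g-\widehat f|\le\tau_i/2\quad\text{on }\Gamma_i.\tag{B.8}$$

*Separation of scales.* Write $g=g_0+g_1+g_2$, where $g_0=T_{q_i}g$ and $g_2=g-T_{q_{i+1}}g$. The norm $\|g\|_X$ is the sum of the norms of the three parts. By (H3), (B.5) and (B.8),

$$|\widehat g_2|\le\frac{\tau_i}{2C(L_{i+1})}\quad\text{on }[-L_{i+1},L_{i+1}].\tag{B.9}$$

Use (H2) to choose $\tilde c\in V(q_i)$ with the same Fourier coefficients as $g_1+g_2$ on $[-L_i,L_i]$. By (H3), (B.5) and (B.9),

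$$\|\tilde c\|_X\le\tfrac18q_i^{-15/8}\|g_1\|_X+\tfrac12.$$

Consider the competitor

$$\tilde g=g_0+\tilde c+w_i+P_{q_{i+1}}g_2,$$

whose norm is at most $3B_i$. By (H1) and (H4), its Fourier coefficients equal those of $g$ on $[-L_i,L_i]\cup\Gamma_{i+1}$, and those of $f$ on $\Gamma_i$. So its residual on $S_i$ is no larger than that of $g$. From $J_\lambda(g)\le J_\lambda(\tilde g)+\lambda\theta$, (H4) and (B.7), we obtain

$$\|g_1\|_X\le\|w_i\|_X+\tfrac18q_i^{-15/8}\|g_1\|_X+\theta+\tfrac32.$$

This implies first that $\|g_1\|_X\le4q_i^{15/8}$, and then that

$$\|g_1\|_X\le\|w_i\|_X+\theta+2\le\|w_i\|_X+q_i.$$

Since $\widehat g_0$ vanishes on $q_i\mathbb Z\setminus\{0\}$, estimates (B.8) and (B.9) give $|\widehat g_1-\widehat f|\le\tau_i$ on $\Gamma_i$. Lemma 2(b) now applies to $g_1$. Using (B.9) once more,

$$\|g\|_1\ge|\widehat g(q_i)|\ge\frac{q_i^{1/4}}{2\pi}-\frac12.$$

The intervals $[\lambda_{i+1},\lambda_i]$ cover all small $\lambda$, so (4.1) follows. ∎

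### *B.3. Proof of proposition 3*

Put $L=\log(1/\lambda)$. By (2.2) and (2.4), $\|g-f\|_{\rm BV}\le CL$ and $\|A(g-f)\|_2^2\le C\lambda L$. Fix $T\ge1$ and choose $N$ with $TL\le2^N<2TL$. The part $\sum_{j\le N}\Delta_j(g-f)$ has $L^2$ norm at most $C\sqrt{\lambda L}\,\mathrm e^{o(L)}$, which tends to zero. By (2.5), the remaining part has $L^1$ norm at most $C/T$. Since $T$ is arbitrary, the claim follows. ∎

## Appendix C. MAP and CM estimates as approximate minimizers

Theorem 3 follows from corollary 1(i), theorem 2 and the next lemma, which holds for both regular and Haar wavelets.

**Lemma 3.** *Under the assumptions of theorem 3, put $\lambda=\sigma^2\alpha/k$, and let $J_\lambda$ be the functional (1.2) with exact data $Af$. There is a constant $\theta$ such that, almost surely for all large $k$, each MAP estimate and the CM estimate can be written as $u+r$, where $u$ is a $\theta$-minimizer of $J_\lambda$ and $\|r\|_2^2\le C\lambda$.*

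**Proof.** Constants may depend on $f$, $K$, $\sigma$ and the wavelet. Put $L=\log k$. By (5.1),

$$\lambda\to0,\qquad\lambda\ge\sigma^2L^2/\sqrt k,\qquad\alpha\lambda\ge\sigma^2L^4.\tag{C.1}$$

Define

$$|w|_k^2=\frac1k\sum_iw(x_i)^2,\qquad W=\frac1k\sum_i\epsilon_iK(x_i-\cdot),\qquad\Phi(g)=\tfrac12|A(g-f)|_k^2-\langle W,g-f\rangle.$$

The posterior $P$ has density proportional to $\exp(-\alpha\Phi/\lambda)$ with respect to the prior $\Pi$. Note that $|Ag|_k\le\|K\|_2\|g\|_2$, and that the $e_\nu$ are orthogonal with $\|e_\nu\|_2\le1$.

*Noise and sampling.* The vector $W$ is Gaussian, and $s:=\mathbb E\|W\|_2^2=\sigma^2\|K\|_2^2/k$. We may assume $s>0$. Diagonalization and Jensen's inequality give $\mathbb E\exp(\|W\|_2^2/(4s))\le\sqrt2$. By the Borel–Cantelli lemma, almost surely for large $k$,

$$\|W\|_2\le\sqrt{8sL}\le C\lambda L^{-3/2}.\tag{C.2}$$

If $\|g\|_X\le CL$, the continuous function $(A(g-f))^2$ has variation at most $CL^2$. Its Riemann sum thus differs from its integral by at most $CL^2/k$. With (C.1) and (C.2), we get

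$$\big|\Phi(g)-\tfrac12\|A(g-f)\|_2^2\big|\le C\lambda\qquad\text{for such }g.\tag{C.3}$$

Let $g_*$ minimize $J_\lambda$. By (2.4), $\|g_*\|_X\le CL$ and $\|A(g_*-f)\|_2^2\le C\lambda L$. By (2.2), $\|A(g_*-T_ng_*)\|_2\le CL/n\le C\lambda/L$. Using $T_ng_*$ as a competitor gives

$$E:=\min_{g\in V(n)}\big(\Phi(g)+\lambda\|g\|_X\big)\le\min J_\lambda+C\lambda\le C\lambda L.\tag{C.4}$$

*A common inequality.* We show that each estimate is of the form $u+r$, with

$$\Phi(u+r)+\lambda\Big(1-\frac1L\Big)\|u\|_X+\frac{\alpha\lambda}{4L}\|r\|_2^2\le E+\frac{\|K\|_2^2}{\alpha^2}.\tag{C.5}$$

For a MAP estimate, take $r=0$.

For the CM estimate $\bar g=\sum\bar v_\nu e_\nu$, we compare $P$ with a translate of the prior. This device is familiar from exponentially weighted aggregation; see [4] for that estimator with a Laplace prior. By the Gibbs variational principle, $P$ minimizes $\mathbb E_Q\Phi+(\lambda/\alpha)\operatorname{KL}(Q|\Pi)$ over probability measures $Q$, where KL is the relative entropy.

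Let $Q$ be the translate of $\Pi$ by a MAP estimate $g$. Then $\operatorname{KL}(Q|\Pi)\le\alpha\|g\|_X$. Each coefficient has variance $2/\alpha^2$, so Bessel's inequality gives

$$\mathbb E_Q\Phi=\Phi(g)+\alpha^{-2}\sum_\nu|Ae_\nu|_k^2\le\Phi(g)+\alpha^{-2}\|K\|_2^2.$$

Since $\Phi$ is convex,

$$\Phi(\bar g)+\frac\lambda\alpha\operatorname{KL}(P|\Pi)\le E+\alpha^{-2}\|K\|_2^2.\tag{C.6}$$

We have $\mathbb E_\Pi\mathrm e^{\alpha tv_\nu}=(1-t^2)^{-1}$ for $|t|<1$. For $|t_\nu|\le1-1/L$, the entropy inequality therefore gives

$$\operatorname{KL}(P|\Pi)\ge\sum_\nu\big(\alpha t_\nu\bar v_\nu+\log(1-t_\nu^2)\big)\ge\sum_\nu\big(\alpha t_\nu\bar v_\nu-Lt_\nu^2\big).$$

Let $r_\nu$ be the point of $[-2(L-1)/\alpha,\,2(L-1)/\alpha]$ nearest to $\bar v_\nu$. Put $u_\nu=\bar v_\nu-r_\nu$ and $t_\nu=\alpha r_\nu/(2L)$. The last summand becomes

$$\alpha\Big(1-\frac1L\Big)|u_\nu|+\frac{\alpha^2r_\nu^2}{4L}.$$

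Substitution into (C.6) proves (C.5), with $u=\sum u_\nu e_\nu$ and $r=\sum r_\nu e_\nu$.

*Conclusion.* The linear term in $\Phi(u+r)$ is at most $\|W\|_2(C+\|u\|_X+\|r\|_2^2)$ in absolute value. By (C.2), it can be absorbed in (C.5) for large $k$. Then (C.4) and (C.1) give

$$|A(u+r-f)|_k^2\le C\lambda L,\qquad\|u\|_X\le CL,\qquad\|r\|_2^2\le CL^2/\alpha\le C\lambda/L^2.$$

It follows that $|\Phi(u)-\Phi(u+r)|\le C\lambda$ and $\lambda\|u\|_X/L\le C\lambda$. Combining (C.3), (C.4) and (C.5), we obtain $J_\lambda(u)\le\min J_\lambda+C\lambda$. ∎
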